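\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\BA}{\mathcal{B}^A}
\newcommand{\BS}{\mathcal{B}^*}
\newcommand{\RF}{\texttt{RF-ProVe}}

\title{A Short Proof of the Coverage and Purity Guarantees\\
for Random Forest Preimage Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact preimages of neural networks are hard to compute. The algorithm \RF{} of
Marzari, Bicego, Cicalese and Farinelli approximates them by unions of
decision-tree leaves, and its main theorem says that the output covers a
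prescribed fraction of the preimage and contains few false positives. We give a
short, self-contained proof of both inequalities, for the same algorithm, sample
sizes and constants. Everything follows from the probability that one fixed grid
cell is returned. Tolerance limits, the rounding of boxes to the grid and the
certification of individual leaves are not needed, and overlaps between leaves
play no role. The original statement gives no success probability. Ours is
explicit, is at least as good as that of the original proof for coverage, and
applies to the purity of the whole output, where the original proof has a gap.
\end{abstract}

\section{Introduction}

When a deep neural network (DNN) controls a safety-critical system, it is useful
to know the whole set of inputs that lead to a given output. Computing this
preimage is \#P-hard \citep{counting}, so one settles for an approximation.
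\citet{rfprove} proposed \RF{}, which trains decision trees on random labeled
inputs, tests the leaves that look positive, and returns those that pass.

Their Theorem~4 makes two claims about the output $\BA$ when the preimage
$\BS\subseteq\mathbb{R}^N$ is a disjoint union of boxes whose sides are at least
$k$ grid steps long. The first is \emph{coverage}: $\BA$ contains a fraction
$(\frac{k-2}{k})^N$ of $\BS$. The second is \emph{purity}: a prescribed fraction
$R$ of $\BA$ lies in $\BS$. Their proof, the only one we know of, rests on a
rounding lemma of \citet{eprove}, a Chernoff bound, and the tolerance limits of
\citet{wilks}. For purity it certifies each leaf and sums over the leaves. This
step is incomplete, because the leaves overlap and may be selected with the very
points that certify them.

We avoid reasoning about the distribution of the leaves. The output is a union
of grid cells, which are disjoint and fixed before any point is drawn. Enough
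positive training points in a cell force a tree to return it, and one negative
point prevents the tree from doing so. These two facts suffice.

Our contributions are the following.
\begin{itemize}
\item We prove both inequalities from one elementary lemma
(Lemma~\ref{lem:cell} and Theorem~\ref{thm:main}). The only tools are the union
bound and Markov's inequality.
\item We supply the success probability that the statement needs. The theorem is
false if read as a sure statement. It is also false in general if the confidence
$1-\delta$ of a single leaf test is attached to the whole output
(Proposition~\ref{prop:counter}). Corollary~\ref{cor:conf} gives conditions
under which that confidence is reached.
\end{itemize}

\section{Preliminaries and Related Work}

We keep the notation of \citet{rfprove}. The input region is normalized to
$\mathcal{X}=[0,1]^N$, so that volume is probability under uniform sampling. The
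function $f:\mathcal{X}\to\{0,1\}$ is the thresholded output of a DNN, and
$\BS=f^{-1}(1)$. Points of $\BS$ are \emph{positive}, and all others are
\emph{negative}. Sets of volume zero are ignored.

\subsection{Probabilistic Preimage Bounds}

\begin{definition}[Probabilistic preimage approximation, after \citealp{rfprove}]
\mbox{}

\textbf{Input}: $f$, a coverage level $c$ and a purity level $R$.

\textbf{Output}: boxes whose union $\BA$ satisfies, with a stated probability,
\[
\Vol(\BA\cap\BS)\ge c\,\Vol(\BS)
\qquad\text{and}\qquad
\Vol(\BA\cap\BS)\ge R\,\Vol(\BA).
\]
\end{definition}

Sound preimage approximations can be computed by linear relaxation
\citep{kotha,premap}. \citet{eprove} instead test boxes by sampling and justify
the test by tolerance limits, an approach that \RF{} carries over to forests.
More recently, \citet{hulls} used regression trees to propose boxes that are
then checked by a sound verifier.

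Several ideas below come from earlier work. The observation that a positive cell
with many training points is returned, and the union bound that exploits it, are
due to \citet{rfprove}. The tail estimate in Lemma~\ref{lem:cell} is the
textbook Chernoff calculation \citep{mu}. Working on a fixed grid is standard
for histogram estimators of sets \citep[e.g.,][]{ssn}. Our purity argument
measures mass in excess of a threshold, as in \citet{polonik}, and bounds its
mean by the usual estimate for the expected missing mass \citep[see][]{bk}.

\section{RF-ProVe: a Cell-by-Cell Analysis}

Fix a precision $\xi$ with $1/\xi$ an integer; \citet{rfprove} take a power of
$1/2$. The grid of step $\xi$ divides $\mathcal{X}$ into \emph{cells} of volume
$\xi^N$. Fix $R,\delta\in(0,1)$ and $\alpha>1$, and put $\epsilon=1-R$. The
parameters of the original theorem are
\begin{equation}\label{eq:param}
n=\frac{\ln\delta}{\ln R},\qquad
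m>\frac{\alpha n}{\xi^N},\qquad
\mu=m\xi^N,\qquad
P_\neg=\exp\Bigl(-\frac{(1-1/\alpha)^2\mu}{2}\Bigr).
\end{equation}

\subsection{Random Forest Classifier}

A \emph{training set} consists of $m$ independent uniform points of
$\mathcal{X}$, labeled by $f$. Each of the $T$ trees is grown on one of $\tau$
independent training sets, and every set is used. This covers both settings of
\citet{rfprove}: their pseudocode draws a single set ($\tau=1$), whereas their
proof multiplies probabilities over the trees ($\tau=T$). Splits may be chosen
by any rule such that
\begin{itemize}
\item[(H1)] all thresholds are multiples of $\xi$, so every leaf is a union of
cells;
\item[(H2)] a leaf that contains training points of both labels is a single cell.
\end{itemize}
The original proof assumes both. It asks that all leaves be pure, and (H2)
relaxes this by allowing cells that cannot be resolved at precision $\xi$.

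\subsection{Active Resampling Strategy}

A leaf is a \emph{candidate} if it contains points of its tree's training set
and all of them are positive. A candidate with at least $n$ training points is
accepted. Any other candidate is accepted if $\lceil n\rceil$ fresh uniform
points in it are all positive. The output $\BA$ is the union of the accepted
leaves of all trees; deleting boxes contained in other boxes does not change
it.\footnote{As in the original proof, all trees are processed. If the optional
early exit on estimated coverage is used, the first tree is still processed, and
Lemma~\ref{lem:cell} and Theorem~\ref{thm:main} hold with $P_\neg$ in place of
$P_\neg^\tau$.}
By (H1), $\BA$ is a union of cells, which we call \emph{returned}.

\subsection{Theoretical Guarantees}

\begin{definition}
A box is \emph{$\gamma$-bounded} if all its sides have length at least $\gamma$.
The \emph{impurity} of a cell $C$ is $\Vol(C\setminus\BS)/\xi^N$. A cell of
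impurity $0$ is \emph{clean}.
\end{definition}

\begin{lemma}[One Cell]\label{lem:cell}
\textup{(a)} A cell of impurity $q$ is returned with probability at most
$\tau e^{-q\mu}$.
\textup{(b)} A clean cell is returned with probability at least $1-P_\neg^\tau$.
\end{lemma}

\begin{proof}
(a) A returned cell lies in a candidate, so some training set misses its
negative part. A given set does so with probability
$(1-q\xi^N)^m\le e^{-q\mu}$.

(b) First note that
\begin{equation}\label{eq:forced}
\text{a cell is returned if some training set has at least $n$ points in it,
all positive.}
\end{equation}
Indeed, in a tree grown on that set, the leaf containing the cell has no
negative training point by (H2), and so is accepted. Now let $Z$ be the number
of points of one training set in a given clean cell, and let $t=1-1/\alpha$.
Since $n<(1-t)\mu$ and $1-e^{-t}\ge t-t^2/2$, Markov's inequality gives
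\[
\Pr[Z<n]\le e^{tn}\,\mathbb{E}[e^{-tZ}]
=e^{tn}\bigl(1-(1-e^{-t})\xi^N\bigr)^m
\le e^{t(1-t)\mu-(t-t^2/2)\mu}=P_\neg .
\]
The cell is lost only if $Z<n$ for all $\tau$ independent training sets.
\end{proof}

\begin{theorem}[Coverage and Purity of \RF{}]\label{thm:main}
Let $k\ge3$, let $\BS$ be a nonempty disjoint union of any number of
$k\xi$-bounded boxes, and put $V=(\frac{k-2}{k})^N\Vol(\BS)$. With the
parameters \eqref{eq:param}, let
\[
\eta_1=\lceil V/\xi^N\rceil\,P_\neg^{\tau},
\qquad
\eta_2=\frac{\tau\,e^{-\epsilon\mu}}{e\,\epsilon\mu\,V}.
\]
With probability at least $1-\eta_1$,
\begin{equation}\label{eq:cov}
\Vol(\BA\cap\BS)\ge\Bigl(\frac{k-2}{k}\Bigr)^N\Vol(\BS).
\end{equation}
With probability at least $1-\eta_1-\eta_2$, we have both \eqref{eq:cov} and
\begin{equation}\label{eq:pur}
\Vol(\BA\setminus\BS)\le(1-R)\Vol(\BA),
\quad\text{that is,}\quad
\Vol(\BA\cap\BS)\ge R\,\Vol(\BA).
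\end{equation}
\end{theorem}

\begin{proof}
Let $E$ be the event that the returned clean cells have total volume at least
$V$. It implies \eqref{eq:cov}.

\emph{Coverage.} Scale each box of $\BS$ about its center by the factor $1-2/k$.
The scaled boxes have total volume $V$. Every face has moved inward by at least
$\xi$, so they meet only clean cells. Hence there are at least
$\lceil V/\xi^N\rceil$ clean cells. Lemma~\ref{lem:cell}(b) and a union bound
over that many of them give $\Pr[E]\ge1-\eta_1$.

\emph{Purity.} Let $q(x)$ be the impurity of the cell containing $x$, and let
$W=\int_{\BA}(q-\epsilon)_+$, where $u_+=\max(u,0)$. We have $q=0$ on clean
cells and $q\le\epsilon+(q-\epsilon)_+$ on the others. Since $\BA$ is a union of
cells, on $E$ we get
\[
\Vol(\BA\setminus\BS)=\int_{\BA}q\;\le\;\epsilon\bigl(\Vol(\BA)-V\bigr)+W .
\]
So on $E$, inequality \eqref{eq:pur} can fail only if $W>\epsilon V$. By
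Lemma~\ref{lem:cell}(a),
\[
\mathbb{E}[W]=\int_{\mathcal{X}}(q(x)-\epsilon)_+\Pr[x\in\BA]\,dx
\le\max_{u\ge0}\,\tau u\,e^{-(\epsilon+u)\mu}
=\frac{\tau e^{-\epsilon\mu}}{e\mu},
\]
and Markov's inequality gives $\Pr[W>\epsilon V]\le\eta_2$.
\end{proof}

If $\BS$ is empty, there are no candidates and both inequalities are trivial.
This completes the proof of the main theorem, which uses nothing from the next
section.

\section{Evaluation of the Confidence Bounds}

Inequalities \eqref{eq:cov} and \eqref{eq:pur} are exactly those of
\citet{rfprove}. Here we compare the probabilities.

\paragraph{Comparison with the original proof.}
For coverage, the original proof obtains the failure probability
$\Vol(\hat{\mathcal{B}})\xi^{-N}P_\neg^T$, where $\hat{\mathcal{B}}$ is a union
of cells of volume at least $V$. For $\tau=T$, our $\eta_1$ is no larger. The
exponent $T$ does require separate training sets. A single shared set misses
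$\BS$ with probability $(1-\Vol(\BS))^m$, whatever $T$ is, and the output is
then empty. This also shows that \eqref{eq:cov} cannot hold surely.

For purity, the original proof quotes the confidence $1-\delta$ for one leaf and
gives none for the union. Purity does not pass from leaves to their union: if
$\BS=[\frac18,\frac78]$, then $[0,\frac34]$ and $[\frac14,1]$ each have purity
$\frac56$, while their union has purity $\frac34$. Our $\eta_2$ refers to the
union itself. For the values $R=0.995$ and $\delta=0.001$ used by
\citet{rfprove}, we have $\epsilon\mu>\epsilon n>6.89$. Hence
$\eta_2<\tau\delta/(18V)$ for every $m$ allowed by \eqref{eq:param}, however
fine the grid.

\paragraph{When is the overall confidence $1-\delta$?}
Averaging also removes the number of cells from the coverage term.

\begin{corollary}\label{cor:conf}
If $k$ is an integer, Theorem~\ref{thm:main} also holds with
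$\eta_1=\binom k2P_\neg^\tau$. In particular, \eqref{eq:cov} and \eqref{eq:pur}
hold together with probability at least $1-\delta$ if, besides \eqref{eq:param},
\[
\mu\ge\max\Bigl\{\frac{2\ln(k^2/\delta)}{\tau(1-1/\alpha)^2},\;
\frac1\epsilon\ln\frac{2\tau}{\delta V}\Bigr\}.
\]
\end{corollary}

\begin{proof}
Let $G$ be the union of the clean cells. A side of a box of $\BS$ that contains
exactly $h$ whole grid intervals is shorter than $(h+2)\xi$. Thus $h\ge k-1$,
and these intervals fill at least a fraction $\frac{k-1}{k+1}$ of the side.
Therefore
\[
\frac{V}{\Vol(G)}\le\Bigl(\frac{(k-2)(k+1)}{k(k-1)}\Bigr)^N
\le1-\frac{2}{k(k-1)} .
\]
So $E$ fails only if the fraction of $G$ that is not returned exceeds
$1/\binom k2$. By Lemma~\ref{lem:cell}(b), this fraction has mean at most
$P_\neg^\tau$, and Markov's inequality gives the new $\eta_1$. The purity
argument is unchanged. The first condition on $\mu$ gives $\eta_1\le\delta/2$.
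The second gives $e\epsilon\mu\ge e\ln2>1$ and then $\eta_2\le\delta/2$.
\end{proof}

\paragraph{Why the confidence cannot always be $1-\delta$.}
The term $\eta_2$ grows with $\tau$ and with $1/V$. Neither dependence can be
dropped.

\begin{proposition}\label{prop:counter}
Fix $\delta\in(0,1)$, $R\in(\frac34,1)$, $\alpha>1$ and an integer
$\mu>\alpha n$. Let $\xi=\frac14$, $k=3$, $m=\mu4^N$ and
$\BS=[\frac18,\frac78]^N$, so that Theorem~\ref{thm:main} applies. For any
splitting rule satisfying \textup{(H1)} and \textup{(H2)}, the probability of
\eqref{eq:pur} tends to $0$
\textup{(i)} when $N=1$ and $\tau\to\infty$, and
\textup{(ii)} when $\tau=1$ and $N\to\infty$.
\end{proposition}

\begin{proof}
The set $\BS$ is a preimage: it is where the ReLU network
$\frac12-\sum_i[(\frac18-x_i)_++(x_i-\frac78)_+]$ is at least $\frac12$. There
are $2^N$ clean cells and $N2^N$ cells of impurity $\frac12$, and all other
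cells have larger impurity. Put $r=\lceil n\rceil\le\mu$. Call a cell of
impurity $\frac12$ \emph{lucky} if some training set has exactly $r$ points in
it, all positive. Lucky cells are returned, by \eqref{eq:forced}.

(i) Each training set makes a given end cell lucky with a fixed positive
probability. So with probability tending to $1$ both end cells are returned, and
then $\Vol(\BA\setminus\BS)=\frac14>(1-R)\Vol(\BA)$.

(ii) Let $v=4^{-N}=\mu/m$. A given cell of impurity $\frac12$ is lucky with
probability
\[
\binom mr\Bigl(\frac v2\Bigr)^r(1-v)^{m-r}
\;\longrightarrow\;p:=e^{-\mu}\frac{(\mu/2)^r}{r!}>0,
\]
and two given ones are both lucky with probability
\[
\binom mr\binom{m-r}{r}\Bigl(\frac v2\Bigr)^{2r}(1-2v)^{m-2r}
\;\longrightarrow\;p^2 .
\]
The lucky fraction of these $N2^N$ cells therefore has mean tending to $p$ and
variance tending to $0$. By Chebyshev's inequality, with probability tending to
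$1$ at least $pN2^{N-1}$ cells are returned. At most $2^N$ of them are clean,
and the others are at most half positive. The purity of $\BA$ is then at most
$\frac12+\frac1{pN}$, which is below $R$ for large $N$.
\end{proof}

\section{Discussion}

Both guarantees of \RF{} follow from the probability that one cell is returned.
The argument never uses the outcome of the resampling test. At the sample size
\eqref{eq:param}, the theorem therefore holds whatever is done with candidates
that have fewer than $n$ training points. Moreover, Lemma~\ref{lem:cell}(a)
needs neither (H2) nor any assumption on the shape of $\BS$. For any network and
any depth limit, with probability at least $1-\tau\xi^{-N}e^{-\epsilon\mu}$ no
cell of impurity above $\epsilon$ is returned, and then every accepted box, as
well as their union, has purity at least $R$.

Like the original proof, our coverage argument needs independent uniform
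training points and trees deep enough to satisfy (H2). Shallow trees grown on
bootstrap resamples of a small sample, as in the experiments of
\citet{rfprove}, lie outside both analyses.

\end{document}
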